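# A Third Term in the Minimax Rate of Deep Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Fréchet regression models the conditional Fréchet mean of a random object as an unknown link applied to an unknown $r$-dimensional index of the predictors. For Euclidean responses, such a composition can be estimated in mean square as fast as the harder of its two components. We show that this fails in general metric spaces and find the rate that replaces it. We assume a compact response space of finite covering dimension, quadratic growth of the conditional Fréchet function, and twice differentiable conditional densities of the index, with marginal density bounded below. If the index belongs to a composite smoothness class with rate $n^{-a/(2a+1)}$, the worst-case minimax rate is, up to logarithmic factors,
$$n^{-\frac{a}{2a+1}}+n^{-\frac{2}{4+r}}+n^{-\frac{3+a(4-r)_+}{12+2a(4-r)_+}}.$$
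The third term dominates exactly when $r\le3$ and $3/(r+2)<a<3/r$. For each $a$, the lower bound holds for a two-layer index class and a ball carrying a metric within a factor $1+\varepsilon$ of the Euclidean one. It persists when noisy but unbiased manifold coordinates are supplied. The upper bound is attained by a corrected local Fréchet regression that needs no manifold learning but requires an exhaustive search.

## 1 Introduction

Regression methods are increasingly applied to responses that lie in a metric space, such as networks and covariance matrices. Local Fréchet regression (Petersen and Müller, 2019) handles these responses nonparametrically, but its rate deteriorates with the number of predictors.

Iao, Zhou and Müller (2025), hereafter IZM, address this problem with the model $m=v\circ g_0$. The index $g_0:[0,1]^p\to\mathbb R^r$ belongs to a composite smoothness class with rate $\kappa_n$, and the link $v$ parametrizes a manifold in the response space. They estimate $g_0$ by fitting neural networks to ISOMAP coordinates, and $v$ by local Fréchet regression with bandwidth $h$. Under quadratic growth, and ignoring logarithms and the ISOMAP bias, their error bound is
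$$h^2+(nh^r)^{-1/2}+h^{-r-1}\kappa_n. \tag{1}$$
They also show that a supremum rate $\tau_n$ for the networks would replace the last term by $h^{-1}\tau_n$.

It is natural to expect that a better method would remove the interaction between the two stages and attain
$$\kappa_n+n^{-2/(4+r)}. \tag{2}$$
This is what happens for Euclidean responses under squared error loss (Horowitz and Mammen, 2007; Baraud and Birgé, 2014; Schmidt-Hieber, 2020), although compositions behave differently under supremum loss (Juditsky et al., 2009).

Recent work leaves the question open for metric spaces. Cui et al. (2026) obtain a bound of the form (1) for a single index. Im and Kurisu (2026) establish pointwise minimax rates when the predictor of the local regression is observed. Matabuena et al. (2026) give upper bounds under the different assumption that every function $x\mapsto E\{d^2(Y,y)\mid X=x\}$ is compositional.

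This paper makes three contributions, under the smoothness, growth and covering conditions of Section 2.3.

First, we prove that no estimator attains (2) in general. Take $r=1$ and an index class with $\kappa_n=n^{-2/5}$. Up to logarithms, the rate is $n^{-2/5}$ when either stage is known, but it can be $n^{-3/8}$ when neither is. The lower bound uses a specially constructed metric that is arbitrarily close to the Euclidean one.

Second, we construct an estimator that matches the lower bound up to logarithms. In the same example it improves the rate $n^{-1/5}$ given by (1) to $n^{-3/8}$.

Third, we locate the effect exactly. For conditional densities of integer smoothness $s\ge2$, it occurs only when $r<2s$ and the index exponent lies in an explicit interval.

The mechanism has a precursor in the literature on generated covariates (Mammen et al., 2012, 2016; Hahn and Ridder, 2013). There, perturbing an index produces an additional term when the index is not sufficient for the conditional mean. In the present model the index is sufficient for the conditional Fréchet mean, so that term disappears for Euclidean responses. In a metric space, however, the index need not be sufficient for the expected squared distances from which the mean is computed. We show that this creates a loss of information for every estimator.

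Section 2 describes the model, Section 3 the estimator, and Section 4 the matching bounds. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $e_1$ is the first unit vector. Covering numbers are denoted by $N(\eta,\cdot,\cdot)$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the law of the data. A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. Throughout, $n$ is sufficiently large.

### 2.2 Composite smoothness classes

The class $\mathcal H(q,\boldsymbol\beta,\mathbf d,\tilde{\mathbf d},B)$ of Schmidt-Hieber (2020) consists of compositions of $q+1$ layers with widths $\mathbf d$. Each component of layer $j$ depends on at most $\tilde d_j$ variables and has $\beta_j$-Hölder norm at most $B$. Its rate is
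$$\kappa_n=n^{-a/(2a+1)},\qquad a=\min_j\ \frac{\beta_j}{\tilde d_j}\prod_{k>j}(\beta_k\wedge1).$$
Let $\mathcal G$ be a class of maps $[0,1]^p\to\mathbb R^r$ whose coordinates lie in such a class. Covering each layer by the Kolmogorov–Tikhomirov bound for Hölder balls gives
$$\log N(\eta,\mathcal G,\|\cdot\|_\infty)\lesssim\eta^{-1/a},\qquad0<\eta\le1. \tag{3}$$
The upper bound uses only (3).

For the lower bound, let $p\ge2r+1$ and let $\mathcal G_a$ consist of the maps with coordinates in
$$\mathcal H\big(1,(ra,\,4a+1),(p,4,1),(r,4),B\big).$$
This class has exponent $a$, so every possible value of $\kappa_n$ is represented.

### 2.3 The regression model

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in[0,1]^p\times\Omega$. Fix an integer $s\ge2$ and a constant $B$.

**(M1)** The space $(\Omega,d)$ is compact, has diameter at most $B$, and satisfies $N(\eta,\Omega,d)\le(B/\eta)^B$ for $\eta\le1$.

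Let $\mathcal P(\Omega,\mathcal G)$ be the set of laws for which there are $g_0\in\mathcal G$ and $v:[0,1]^r\to\Omega$ such that $Z=g_0(X)$ satisfies the next two conditions.

**(M2)** The index $Z$ takes values in $[0,1]^r$ and has a density $f\ge1/B$ there. Its conditional densities $f(\cdot\mid y)$ given $Y=y$ have continuous partial derivatives of orders $0,\dots,s$ on the cube, all bounded by $B$.

**(M3)** Almost surely, for all $y\in\Omega$,
$$e(y,X):=E\big[d^2(Y,y)-d^2\{Y,v(Z)\}\mid X\big]\ge B^{-1}d^2\{y,v(Z)\}.$$

By (M3), $m=v\circ g_0$ is the conditional Fréchet mean. For $s=2$, (M2) is a uniform version of Assumption (A2) of IZM. Condition (M3) is their curvature condition with exponent 2, imposed globally and conditionally on $X$ rather than $Z$. In a Hadamard space it holds whenever the conditional Fréchet mean is $v(Z)$ (Sturm, 2003).

Assumption (C2) of IZM postulates that manifold learning returns the index up to sub-Gaussian noise and a vanishing bias. Our upper bound does not use it. In the lower bound we grant its conclusion with zero bias, by also giving the estimator
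$$\tilde Z_i=g_0(X_i)+\epsilon_i,\qquad i\le n, \tag{4}$$
where the $\epsilon_i$ are i.i.d. $N(0,I_r/2)$ and independent of the data.

## 3 Methodology

Define
$$M_n=\max\Big\{n^{\frac1{2a+1}},\ n^{\frac r{2s+r}},\ n^{\frac{s+1}{2s+2+a(2s-r)_+}}\Big\},\qquad\rho_n=\sqrt{M_n/n}. \tag{5}$$
Let $h$ be the smallest dyadic number with $h^s\ge\rho_n$. Let $H$ be the smallest dyadic number with $H\ge h$ and $H^{s+1}\ge M_n^{-a}$. For dyadic $t\in[h,H]$ put $n_t=\lceil t^{2s}/\rho_n^2\rceil$, and let $n_0=\lfloor n/2\rfloor$.

Let $V_t$ be the space of functions on $[0,1]^r$ that are polynomials of degree less than $s$ on each dyadic cube of side $t$. Write $\Pi_t$ for the $L^2$ projection onto $V_t$ and $\Pi_t(z,z')$ for its kernel. Let $[z]$ be the point nearest to $z$ in a regular grid $\mathcal Z_n\subset[0,1]^r$ of mesh $1/\lceil1/\rho_n\rceil$. We use three minimal nets:

- $\mathcal G_n$ is an $M_n^{-a}$-net of $\mathcal G$, with values clipped to $[0,1]^r$.
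- $V_t'$ is a $1/n$-net, in supremum norm, of $\{b\in V_t:\|b\|_\infty\le n\}$.
- $\Omega_n$ is a $1/n$-net of $\Omega$.

**Algorithm 1 (Corrected local Fréchet regression).**

1. For every $g\in\mathcal G_n$ and every array $b_{t,i}\in V_t'$, indexed by dyadic $t\in[h,H]$ and $i\le n_t$, form the weights
$$w_i(z)=\frac1{n_0}\Pi_H\{z,g(X_i)\}+\sum_{t:\,n_t\ge i}\frac{b_{t,i}(z)}{n_t},\qquad i\le n_0.$$
2. Define the corresponding candidate by
$$\tilde m(x)=\tilde v([g(x)]),\qquad\tilde v(z)\in\arg\min_{y\in\Omega_n}\sum_{i\le n_0}w_i(z)\,d^2(Y_i,y).$$
3. Return a candidate $\hat m$ that minimizes $\sum_{i>n_0}d^2\{Y_i,\tilde m(X_i)\}$.

The first part of the weights is a local polynomial smoother with a bandwidth large enough to tolerate the error in $g$. The second part corrects its bias. The bias at scale $t$ has size $t^s$, so $n_t$ responses suffice to represent it to accuracy $\rho_n$. This is Maurey's sampling argument (Pisier, 1981), applied at each scale.

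## 4 Asymptotic Properties

Below, $X$ is a new predictor independent of the sample, as in Theorem 2 of IZM.

**Theorem 1.** *Under (3) and (M1), the estimator of Algorithm 1 satisfies*
$$\sup_{P\in\mathcal P(\Omega,\mathcal G)}E\,d^2\{\hat m(X),m(X)\}\lesssim\rho_n^2\log^3n.$$

Comparing exponents shows that the third entry of (5) exceeds the other two exactly when
$$r<2s\qquad\text{and}\qquad\frac{s+1}{r+2}<a<\frac{s+1}r. \tag{6}$$
Our main result is that this entry cannot be removed.

**Theorem 2.** *Let $r\ge1$ and $0<\varepsilon\le1$. There are a closed ball $\Omega\subset\mathbb R^{2r+3}$ and a metric $d$ on it with*
$$\|y-y'\|\le d(y,y')\le(1+\varepsilon)\|y-y'\|$$
*such that the following holds. For all integers $s\ge2$ and $p\ge2r+1$, all $a>0$ and all sufficiently large $B$, there are $c,C>0$ with*
$$\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup_{P\in\mathcal P(\Omega,\mathcal G_a)}P\Big[d\{\hat m(X),m(X)\}\ge c\,\rho_n(\log n)^{-C}\Big]>0.$$
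*The infimum is over all estimators based on the sample and on (4). For each $n$, the supremum may be restricted to laws that share a known density of $X$ with values in $[1/2,2]$, and for which $v$ is a smooth embedding. Under (6), one may further require $\|g_0-g_*\|_\infty\lesssim M_n^{-a}=o(\kappa_n)$ for a known function $g_*$.*

By the last statement, even a first stage with supremum rate $\tau_n=\kappa_n$ would not remove the third term.

The term is caused jointly by the two stages. If $g_0$ is known, (3) holds for every $a$, and Theorem 1 gives $n^{-s/(2s+r)}$ up to logarithms. If the law of $(Z,Y)$, and hence $v$, is known, its proof gives $\kappa_n$; see the end of Section S.1.

The metric is also essential. With the Euclidean metric on the same ball, (M2) makes $v(z)=E(Y\mid Z=z)$ a $C^s$ function. Then $m$ is an ordinary composite function, with rate $\kappa_n+n^{-s/(2s+r)}$.

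Table 1 takes $s=2$ and $a=2/r$, so that the two stages are equally hard.

**Table 1.** Exponents $b$ of the rates $n^{-b}$, ignoring logarithms.

| $r$ | Bound (1), best $h$ | IZM, assuming $\tau_n=\kappa_n$ | Theorems 1 and 2 | Either stage alone |
|---|---|---|---|---|
| 1 | 1/5 | 4/15 | **3/8** | 2/5 |
| 2 | 2/15 | 2/9 | **5/16** | 1/3 |
| 3 | 2/21 | 4/21 | **11/40** | 2/7 |
| 4 | 1/14 | 1/6 | **1/4** | 1/4 |

We outline the source of the new exponent. The proof places about $M$ bumps of height $\delta$ on the link, at a scale that would ordinarily violate (M2). It then lets the law of $Y$ vary along the level sets of the index without changing its Fréchet mean. Moving the index by about $M^{-a}$ rearranges this variation. In the joint law of $(Z,Y)$, the rearrangement cancels each bump exactly and replaces it by one of larger width $H\asymp M^{-a/(s+1)}$. About $MH^r$ widened bumps overlap, in orthogonal directions, so (M2) holds if $\delta\sqrt{MH^r}\lesssim H^s$. The bumps cannot be recovered if $n\delta^2\ll M$. These relations give the third entry of (5).

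## 5 Discussion

Theorems 1 and 2 determine, up to logarithms, how far a bound for deep Fréchet regression can be improved under (M1)–(M3). With twice differentiable densities, the two stages decouple for $r\ge4$ and need not decouple for $r\le3$. The latter range includes the dimension $r=2$ used in the numerical work of IZM.

The lower bound is a worst-case statement over response spaces, and its hard laws depend on $n$. It does not apply to the three example spaces of IZM, which are convex subsets of Hilbert spaces. Whether a third term occurs in Hadamard spaces remains open.

The upper bound covers their spaces of graph Laplacians and covariance matrices. It does not cover the full Wasserstein space, which fails (M1). Algorithm 1 needs $r$, $s$ and $\mathcal G$ as inputs and searches over exponentially many candidates. We have not treated growth exponents other than 2.

# Supplementary Material

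## S.1 Proof of Theorem 1

By (5), $M_n^{-a}\le\rho_n$ and $h^{-r}\le\rho_n^{-r/s}\le M_n$. Also $n_t\le2t^{2s}/\rho_n^2\le n_0$.

**(I) The number of candidates.** There are $O(\log n)$ scales, and $\log|V_t'|\lesssim t^{-r}\log n$. The logarithm of the number of candidates is therefore at most a constant times
$$M_n+\rho_n^{-2}\max(h^{2s-r},H^{2s-r})\log^2n.$$
We have $\rho_n^{-2}h^{2s-r}\lesssim h^{-r}\le M_n$. The term involving $H$ is larger only if $r<2s$ and $H>h$. In that case $H^{s+1}\asymp M_n^{-a}$, and (5) gives
$$\rho_n^{-2}H^{2s-r}\lesssim nM_n^{-1-a(2s-r)/(s+1)}\le M_n.$$
Hence the logarithm of the number of candidates is $O(M_n\log^2n)$.

**(II) One candidate has an accurate criterion.** Choose $g\in\mathcal G_n$ with $\|g(X)-Z\|_\infty\le M_n^{-a}$ almost surely. Define
$$b_H(z,y)=E\big[\Pi_H(z,Z)-\Pi_H\{z,g(X)\}\mid Y=y\big],$$
$$b_t(\cdot,y)=(\Pi_t-\Pi_{2t})f(\cdot\mid y),\qquad h\le t<H.$$
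Each $b_t(\cdot,y)$ belongs to $V_t$. Taylor's theorem gives $\|\Pi_tf(\cdot\mid y)-f(\cdot\mid y)\|_\infty\lesssim t^s$, so $|b_t|\lesssim t^s$ for $t<H$.

The kernel $\Pi_H(z,\cdot)$ vanishes outside the cube containing $z$. On that cube it is $O(H^{-r})$, with Lipschitz constant $O(H^{-r-1})$. Given $Y$, both $Z$ and $g(X)$ lie in the cube with probability $O(H^r)$, and exactly one does with probability $O(H^{r-1}M_n^{-a})$. Thus $|b_H|\lesssim M_n^{-a}/H\le H^s$.

Consider the candidate in which $b_{t,i}$ is the element of $V_t'$ nearest to $b_t(\cdot,Y_i)$. Put
$$\hat\Phi(y,z)=\sum_{i\le n_0}w_i(z)d^2(Y_i,y),\qquad\Phi(y,z)=E\{f(z\mid Y)\,d^2(Y,y)\}.$$
We claim that, with probability at least $1-1/n$, for all $y,y'\in\Omega_n$ and $z\in\mathcal Z_n$,
$$\big|\hat\Phi(y,z)-\hat\Phi(y',z)-\Phi(y,z)+\Phi(y',z)\big|\lesssim\rho_n\log^{3/2}n\ d(y,y'). \tag{S1}$$

Since $|d^2(Y,y)-d^2(Y,y')|\le2Bd(y,y')$, it suffices to bound the following four errors after dividing by $d(y,y')$.

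- Rounding $b_t(\cdot,Y_i)$ contributes $O(n^{-1}\log n)$.
- Without rounding, the expected criterion telescopes to $\Phi$ with $\Pi_hf(\cdot\mid Y)$ in place of $f(\cdot\mid Y)$. The bias is $O(h^s)=O(\rho_n)$.
- The kernel part averages $n_0$ variables whose size and variance are $O(H^{-r})$. Since $nH^r\ge\rho_n^{-2}$, Bernstein's inequality bounds its deviation by $O(\rho_n\sqrt{\log n})$.
- By Hoeffding's inequality, the deviation at scale $t$ is $O(t^s\sqrt{\log n/n_t})=O(\rho_n\sqrt{\log n})$.

A union bound over the polynomially many choices of $(y,y',z,t)$ and a sum over scales prove (S1).

**(III) Its excess risk is small.** Let $\mathcal E(y,z')=\Phi(y,z')-\Phi\{v(z'),z'\}$. For almost every $z'$ and all $y\in\Omega_n$,
$$\mathcal E(y,z')=f(z')E\{e(y,X)\mid Z=z'\}\ge B^{-2}d^2\{y,v(z')\}.$$
Suppose $\|z'-z\|_\infty\le2\rho_n$. Since $f(\cdot\mid y)$ is Lipschitz, (S1) remains true with $\Phi(\cdot,z')$ in place of $\Phi(\cdot,z)$. Comparing $\tilde v(z)$ with the point of $\Omega_n$ nearest to $v(z')$ gives
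$$\mathcal E\{\tilde v(z),z'\}\lesssim\rho_n\log^{3/2}n\ \mathcal E\{\tilde v(z),z'\}^{1/2}+n^{-1}.$$
Hence $\mathcal E\{\tilde v(z),z'\}\lesssim\rho_n^2\log^3n$.

Write $\mathcal R(\tilde m)=\int e\{\tilde m(x),x\}P_X(dx)$. Because $e\ge0$ and $\|[g(X)]-Z\|_\infty\le2\rho_n$,
$$\mathcal R(\tilde m)\le\sum_{z\in\mathcal Z_n}\int_{\|z'-z\|_\infty\le2\rho_n}\mathcal E\{\tilde v(z),z'\}\,dz'\lesssim\rho_n^2\log^3n.$$

**(IV) Selection.** Condition on the first $n_0$ observations. For any candidate, the variable $d^2\{Y,\tilde m(X)\}-d^2\{Y,m(X)\}$ is bounded and has mean $\mathcal R(\tilde m)$. By (M3), its second moment is at most $4B^3\mathcal R(\tilde m)$.

Apply Bernstein's inequality and (I). With probability at least $1-1/n$, each validation average differs from its mean by at most $\mathcal R(\tilde m)/2+O(\rho_n^2\log^2n)$. On this event,
$$\mathcal R(\hat m)\le3\min_{\tilde m}\mathcal R(\tilde m)+O(\rho_n^2\log^2n).$$
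The exceptional events contribute $O(1/n)$ to the expected risk, and (M3) completes the proof. ∎

If the law of $(Z,Y)$ is known, take $\hat\Phi=\Phi$ and $M_n=n^{1/(2a+1)}$, and search only over $\mathcal G_n$. Parts (III) and (IV) then give the rate $\kappa_n$ up to logarithms.

## S.2 Auxiliary Lemmas

Let $I_0=[1/4,1/2)^r$. For dyadic $\ell\le1/4$, let $\mathcal K$ be the set of dyadic subcubes of $I_0$ of side $\ell$, called *cells*. Cell $k$ has center $z_k$. Fix a smooth $\chi:\mathbb R^r\to[0,1]$ that equals 1 on $[-1/4,1/4]^r$ and is supported in $(-1/2,1/2)^r$. Put $\chi_k(u)=\chi\{(u-z_k)/\ell\}$.

A dyadic cube $I\subset I_0$ of side $t\ge\ell$ contains $N_t=(t/\ell)^r$ cells. Their binary addresses identify them with the group $(\mathbb Z/2)^{\log_2N_t}$. Its $N_t$ characters are the Walsh functions $\mathcal W(I)$.

Let $\mathcal L_\ell=\{\pm W:W\in\mathcal W(I_0)\}\subset\{-1,1\}^{\mathcal K}$, with uniform law $\mu$. Under $\mu$, the coordinates $\lambda_k$ of $\lambda\in\mathcal L_\ell$ are centered and orthonormal. The restriction of $\lambda$ to $I$ is uniform on $\pm\mathcal W(I)$.

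The first lemma is Bernstein's absolute convergence argument for Walsh series (see Fine, 1949).

**Lemma S1.** *Let $\varphi(x)=\prod_i\varphi_i(x_i)$ with bounded Lipschitz factors. Uniformly in $\ell$, $I$, $x$ and $\lambda\in\mathcal L_\ell$,*
$$\sum_{W\in\mathcal W(I)}\Big|\sum_{k\in I}\varphi\{(x-z_k)/t\}W(k)\lambda_k\Big|\lesssim N_t.$$

*Proof.* Multiplication by $\lambda$ permutes $\mathcal W(I)$ up to sign, so we may take $\lambda\equiv1$. Both sides then factorize, so we may take $r=1$. Normalize the inner sums by $N_t$.

The function $k\mapsto\varphi\{(x-z_k)/t\}$ oscillates by $O(2^{-i})$ on each dyadic interval of length $2^{-i}t$. The $2^i$ Walsh functions whose last active digit is the $(i+1)$th are orthogonal to functions constant on these intervals. By the Bessel and Cauchy–Schwarz inequalities, their coefficients have absolute sum $O(2^{-i/2})$. Sum over $i\ge0$ and add the bounded constant coefficient. ∎

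The second lemma is the usual combination of a packing bound with Fano's inequality (Tsybakov, 2009, Chapter 2).

**Lemma S2.** *Let $|\mathcal K|\to\infty$, and let $\Theta\subset\{-1,1\}^{\mathcal K}$ contain at least half of all sign vectors. Let $P_\theta$, $\theta\in\Theta$, be laws of $(X,Y,\tilde Z)$ with a common marginal $P_X$ and regression functions $m_\theta$. Suppose that*

*(i) $n\,\mathrm{KL}(P_\theta,P_*)\le|\mathcal K|/32$ for some law $P_*$ and all $\theta$;*

*(ii) there are disjoint sets $\mathcal C_k$ with $P_X(\mathcal C_k)\ge c_1/|\mathcal K|$, on which $d(m_\theta,m_{\theta'})\ge2\rho$ whenever $\theta_k\ne\theta_k'$.*

*Then, for large $|\mathcal K|$, every estimator has $\max_\theta P_\theta[d\{\hat m(X),m_\theta(X)\}\ge\rho]\ge c_1/16$.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $|\mathcal K|/4$ contains at most a fraction $e^{-|\mathcal K|/8}$ of the sign vectors. So $\Theta$ has a $|\mathcal K|/4$-separated subset $\Theta'$ of size at least $e^{|\mathcal K|/8}/2$.

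By (ii), at most one $\theta\in\Theta'$ satisfies $P_X\{d(\hat m,m_\theta)\ge\rho\}<c_1/8$. This defines a test. By Fano's inequality, its average error probability is at least
$$1-\frac{|\mathcal K|/32+\log2}{\log|\Theta'|}\ge\frac12.$$
The conclusion follows. ∎

## S.3 Construction of the Metric

Write $y=(u,w)\in\mathbb R^r\times\mathbb R^{r+3}$. Let $\Omega$ be the closed ball of radius $R=12\sqrt r$ about the origin.

A *label* is a triple $(\ell,\delta,\lambda)$ with dyadic $\delta\le\ell\le1/4$ and $\lambda\in\mathcal L_\ell$. For a given $\delta$ there are at most $\sum_{\ell\ge\delta}2(4\ell)^{-r}\le\delta^{-r}$ labels. Assign them distinct points
$$o\in\{\delta\}\times(\delta\mathbb Z\cap[0,1])^r.$$
Add one *neutral* label with $o=(1,0,\dots,0)$.

For each label set $\xi=(o,\sqrt{140r-\|o\|^2})\in\mathbb R^{r+2}$. Its *anchors* are the points
$$\alpha=(U,0,\pm\xi),\qquad U\in\{-2,2\}^r.$$
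All anchors have norm $R$. An anchor with parameter $\delta$ is at Euclidean distance at least $\delta/2$ from every other anchor.

Fix two smooth functions. The function $T$ satisfies $|T|\le2$, with $T(w)=w_1$ for $\|w\|\le1$ and $T(w)=0$ for $\|w\|\ge2$. The function $\Psi$ has values in $[0,1]$, equals 1 for $\|y\|\le2\sqrt r$, and vanishes for $\|y\|\ge R/4$. For an anchor with label $(\ell,\delta,\lambda)$ put
$$\phi_\alpha(y)=2c_0\delta\Big\{2\Psi(y)-T(w/\delta)\sum_k\lambda_k\chi_k(u)\Big\}\ge0.$$
For neutral anchors put $\phi_\alpha=0$. Here $c_0$ is a small constant depending only on $r$ and $\varepsilon$. Define
$$d_\alpha(y)=\sqrt{\|y-\alpha\|^2+\phi_\alpha(y)},\qquad d(y,y')=\max\Big\{\|y-y'\|,\ \sup_\alpha|d_\alpha(y)-d_\alpha(y')|\Big\}.$$

**Lemma S3.** *For small $c_0$, $d$ is a metric with $\|y-y'\|\le d(y,y')\le(1+\varepsilon)\|y-y'\|$. For every anchor $\alpha$ and every $y\in\Omega$,*
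$$d^2(\alpha,y)=\|y-\alpha\|^2+\phi_\alpha(y).$$

*Proof.* We have $\phi_\alpha\lesssim c_0\delta$ and, since $\delta\le\ell$, $\|\nabla\phi_\alpha\|\lesssim c_0$. On the support of $\phi_\alpha$, $\|y-\alpha\|\ge3R/4$. For small $c_0$, the function $d_\alpha-\|\cdot-\alpha\|$ is therefore $\varepsilon$-Lipschitz with values in $[0,\delta/4]$. Since $d$ is a supremum of pseudometrics, the first statement follows.

Since $d_\alpha(\alpha)=0$, we have $d(\alpha,y)\ge d_\alpha(y)$. For the reverse inequality, let $\alpha'\ne\alpha$. Then $d_{\alpha'}(\alpha)=\|\alpha-\alpha'\|\le d_\alpha(y)+d_{\alpha'}(y)$. It remains to show
$$d_{\alpha'}(y)\le\|y-\alpha\|+\|\alpha-\alpha'\|.$$
This is the triangle inequality if $\phi_{\alpha'}(y)=0$. Otherwise $\|y\|\le R/4$, and
$$\|y-\alpha'\|-\|y-\alpha\|=\frac{2\langle y,\alpha-\alpha'\rangle}{\|y-\alpha'\|+\|y-\alpha\|}\le\frac{\|\alpha-\alpha'\|}3.$$
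If $\delta'$ is the parameter of $\alpha'$, then also $d_{\alpha'}(y)-\|y-\alpha'\|\le\delta'/4\le\|\alpha-\alpha'\|/2$. Adding the two bounds finishes the proof. ∎

All responses below are anchors $Y=(U,0,\pm\xi)$. Given $X$, the label, the sign and the coordinates of $U$ are independent, with
$$P(U_i=\pm2\mid X)=\tfrac12\pm\tfrac14Z_i. \tag{S2}$$
When the sign is fair, the Euclidean conditional mean of $Y$ is $(Z,0)$.

## S.4 Construction of the Index Functions

The next lemma provides many small sets of predictors whose indices can be shifted independently while the law of $Z$ stays fixed.

**Lemma S4.** *Let $ra>1$. Let $t_1,\dots,t_J\in[\ell,H]$, where these quantities depend on $n$ and $HJ^i\to0$ for every fixed $i\ge0$. Put $\zeta=(\ell/J)^{ra}$, and let $\omega=(j,k)$ range over $\{1,\dots,J\}\times\mathcal K$.*

*There are a density for $X$ with values in $[1/2,2]$, a map $g_*$ into $[0,1]^r$, disjoint sets $\mathcal X_0,\mathcal X_\omega^+,\mathcal X_\omega^-$, and maps $g_\sigma\in\mathcal G_a$ indexed by sign vectors $\sigma=(\sigma_\omega)$, such that:*

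*(i) $\|g_\sigma-g_*\|_\infty\le\zeta$, and $g_\sigma(X)$ is uniform on $[0,1]^r$.*

*(ii) $g_\sigma=g_*$ on $\mathcal X_0$, and $g_\sigma=g_*\mp\sigma_\omega\zeta e_1$ on $\mathcal X_\omega^\pm$.*

*(iii) The measure $P\{X\in\mathcal X_0,\ g_*(X)\in\cdot\}$ has density $\pi_0\ge1/2$ on $[0,1]^r$. The two measures $P\{X\in\mathcal X_\omega^\pm,\ g_*(X)\in\cdot\}$ have a common density $\pi_\omega$, and*
$$\pi_\omega(x)\gtrsim J^{-r-1}(\ell/t_j)^r\qquad\text{for }\|x-z_k\|_\infty\le5t_j.$$

*Proof.* Write the predictor as $(x',x'',x_0)\in[0,1]^r\times[0,1]^r\times[0,1]$. Any further coordinates are independent and uniform.

In each cell $k$ choose $J$ disjoint cubes of side $\ell/J$, with centers $z_\omega$. Put
$$h_\sigma(x')=\zeta\sum_\omega\sigma_\omega\chi\{J(x'-z_\omega)/\ell\}.$$
This function has bounded $ra$-Hölder norm. Its Lipschitz constant is $o(1)$ because $ra>1$.

Let $b_0=2^{-r-2}$. Choose the following smooth functions on $\mathbb R$.

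- $\chi_0$ has values in $[0,1]$, equals 1 on $[1/4,1/2]$, and is supported in $(1/8,3/4)$.
- $\varsigma_0$ has values in $[0,1]$, equals 1 on $[b_0/4,3b_0/4]$, and is supported in $(0,b_0)$.
- $\tau_0$ is a sum of $J$ disjoint rescaled bumps in $[b_0/4,3b_0/4]$. The $j$th equals $t_j$ on an interval $O_j$ of length $b_0/(4J)$. The $i$th derivative of $\tau_0$ is $O(HJ^i)=o(1)$.

Set $\tau=\tau_0+\tau_0(\cdot-b_0)$ and $\varsigma=\varsigma_0-\varsigma_0(\cdot-b_0)$. Define
$$g_{*,i}=x_i'+12\chi_0(x_i')\,\tau(x_0)\,(x_i''-\tfrac12),\qquad g_\sigma=g_*-\varsigma(x_0)h_\sigma(x')e_1.$$
Both maps take values in $[0,1]^r$ for large $n$. Coordinate $i$ of $g_\sigma$ is a uniformly smooth function of $(x_i',x_i'',x_0,h_\sigma(x'))$. Hence $g_\sigma\in\mathcal G_a$ for large $B$.

Give $X$ density 1 on $\{x_0\le2b_0\}$. Replacing $x_0\le b_0$ by $x_0+b_0$ preserves $g_*$ and reverses the sign of $\varsigma$. The image of this part of the law under $g_\sigma$ therefore depends only on $|h_\sigma|$, which is free of $\sigma$. For fixed $(x'',x_0)$, the map $x'\mapsto g_\sigma$ differs from the identity by a $1/2$-Lipschitz map. So the image has a density $\pi_1\le2b_02^r=1/2$.

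On $\mathcal X_0=\{x_0>2b_0\}$ we have $g_\sigma=g_*=x'$. Give $X$ the density $\{1-\pi_1(x')\}/(1-2b_0)$ there. This proves (i), with $\pi_0=1-\pi_1$.

Finally, let
$$\mathcal X_\omega^+=\{\|x'-z_\omega\|_\infty\le\ell/(4J),\ x_0\in O_j\},$$
and define $\mathcal X_\omega^-$ with $O_j+b_0$ in place of $O_j$. These sets satisfy (ii) and have probability of order $\ell^rJ^{-r-1}$. On them, given $(x',x_0)$, the value $g_*$ is uniform on the cube of half-width $6t_j$ about $x'$. This proves (iii). ∎

## S.5 Proof of Theorem 2

We use the space of Lemma S3, which satisfies (M1) for large $B$. Parts (I)–(VI) treat the range (6). Part (VII) treats the remaining cases.

**(I) Parameters.** Write $L=\log n$ and $C=2r(a+1)+4$. Choose dyadic numbers
$$\ell\asymp M_n^{-1/r},\qquad H\asymp M_n^{-a/(s+1)},\qquad\delta\asymp\rho_nL^{-C}.$$
Under (6), $n=M_n^{2+a(2s-r)/(s+1)}$, so $\rho_n^2\asymp\ell^rH^{2s-r}$. The upper bound on $a$ gives $\ell/H\to0$. Moreover,
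$$\sqrt{N_H}\,\rho_n\asymp H^s,\qquad\frac{\rho_n^2}{\ell H^{s+1}}\asymp\Big(\frac\ell H\Big)^{r-1}H^{s-2}\lesssim1,\qquad\frac{H^{s+1}}{\rho_n}\asymp(M_nH^{r+2})^{1/2}. \tag{S3}$$
By the lower bound on $a$, the last ratio is polynomially small and $ra>1$.

Let $t$ range over the dyadic numbers in $[2\ell,H]$. Let $R_t$ be the smallest power of two that is at least $L\sqrt{N_t}$, and let $(q_{t,i})_i=(1,1,2,4,\dots,R_t/2)$. These numbers sum to $R_t$, and their subset sums are all the integers from 0 to $R_t$. Hence every even integer in $[-R_t,R_t]$ has the form $\sum_i\pm q_{t,i}$.

There are $J\lesssim L^2$ pairs $(t,i)$. Apply Lemma S4 with one entry $t_j=t$ for each pair. For each cube $I$ of side $t$, match its $N_t$ cells with its $N_t$ Walsh functions. We may then write $\omega=(t,i,I,W)$. The shift satisfies $L^{-2ra}H^{s+1}\lesssim\zeta\lesssim H^{s+1}$.

Put $\Delta_t=J^{r+1}L\sqrt{N_t}\,\delta t/\zeta$. Then
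$$\Delta_H\to0,\quad\max_{\ell\le t\le H}\frac{\delta\Delta_t}{t^2}\to0,\quad\frac{L\sqrt{N_H}\,\delta}{H^s}\to0,\quad\frac\zeta\delta\to0,\quad\frac\delta\ell\to0. \tag{S4}$$
The first and third limits follow from the first relation in (S3) and the choice of $C$. The second expression is a monomial in $t$, so it suffices to check the endpoints. At $t=H$ use $\delta\lesssim H^s\le H^2$, and at $t=\ell$ use the second relation in (S3). The last two limits hold because $\zeta/\rho_n$ and $\rho_n/\ell$ are both $O(H^{s+1}/\rho_n)$.

**(II) Encoding the hypotheses as shifts.** For $W\in\mathcal W(I)$ write $\langle\theta,W\rangle=\sum_{k\in I}\theta_kW(k)$. Let $\Theta$ be the set of $\theta\in\{-1,1\}^{\mathcal K}$ such that
$$|\langle\theta,W\rangle|\le L\sqrt{N_t}\qquad\text{for all }t,\ I\text{ and }W\in\mathcal W(I).$$
There are $O(Ln)$ constraints. By Hoeffding's inequality, each excludes at most a fraction $2e^{-L^2/2}$ of the sign vectors. So $\Theta$ contains at least half of them.

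Each $\langle\theta,W\rangle$ is even because $N_t$ is even. For $\theta\in\Theta$ we can therefore choose signs $\sigma=\sigma(\theta)$ with
$$\sum_i\sigma_{t,i,I,W}\,q_{t,i}=\langle\theta,W\rangle.$$

Let $\psi(x)=\prod_i\psi_0(x_i)$, where $\psi_0$ is smooth, equals 1 on $[-3,3]$ and is supported in $(-4,4)$. Put $A_t(x)=\delta x_1\psi(x/t)$. The difference $A_t-A_{t/2}$ vanishes unless $3t/2\le\|x\|_\infty\le4t$. For $\omega=(t,i,I,W)$ define
$$F_\omega(x,\lambda)=\frac{q_{t,i}}{N_t\zeta}\sum_{k\in I}W(k)\,(A_t-A_{t/2})(x-z_k)\,\lambda_k.$$
Walsh inversion on each cube, followed by a telescoping sum over $t$, gives
$$\zeta\sum_\omega\sigma_\omega F_\omega(x,\lambda)=\sum_{k\in\mathcal K}\theta_k(A_H-A_\ell)(x-z_k)\lambda_k. \tag{S5}$$

Lemma S1, applied to $x_1\psi(x)$ and $x_1\psi(2x)$, yields
$$\sum_W|F_{t,i,I,W}(x,\lambda)|\lesssim q_{t,i}\,\delta t/\zeta.$$
The integral $\int|F_{t,i,I,W}|\,d\mu$ does not depend on $W$, so it is $O\{q_{t,i}\delta t/(N_t\zeta)\}$. The lower bound in Lemma S4(iii) holds on the support of $F_\omega$. At each scale, only boundedly many cubes $I$ contribute at a given $x$. Consequently,
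$$\int|F_\omega(x,\lambda)|\,\mu(d\lambda)\lesssim\Delta_t\,\pi_\omega(x),\qquad\sum_\omega|F_\omega(x,\lambda)|\lesssim\sum_t\Delta_t\lesssim\Delta_H. \tag{S6}$$

**(III) The laws $P_\theta$.** Let $G_\omega=|F_\omega|-\int|F_\omega|\,d\mu$. With $x=g_*(X)$, define
$$\nu(\lambda\mid X)=\begin{cases}1+(G_\omega\pm F_\omega)(x,\lambda)/\pi_\omega(x),&X\in\mathcal X_\omega^\pm,\\[2pt]1-\sum_\omega\{G_\omega(x+\zeta e_1,\lambda)+G_\omega(x-\zeta e_1,\lambda)\}/\pi_0(x),&X\in\mathcal X_0,\\[2pt]1,&\text{otherwise},\end{cases}$$
where $0/0=0$. By (S4) and (S6), this is a probability density with respect to $\mu$. It does not depend on $\theta$.

Let $D\varphi(z)=\{\varphi(z+\zeta e_1)-\varphi(z-\zeta e_1)\}/(2\zeta)$, and put
$$S_t(z,\lambda)=\sum_k\theta_k\,DA_t(z-z_k)\,\lambda_k,\qquad t\in\{\ell,H\}.$$
Only boundedly many terms of $S_\ell$ are nonzero at any point, so $|S_\ell|\lesssim\delta$.

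Under $P_\theta$, let $g_0=g_{\sigma(\theta)}$ and $Z=g_0(X)$. Generate $Y$ by (S2), with a fair sign and label $(\ell,\delta,\Lambda)$. Given $X$, the variable $\Lambda$ has $\mu$-density
$$\tfrac12\nu(\lambda\mid X)+\tfrac12+S_\ell(Z,\lambda). \tag{S7}$$
Generate $\tilde Z$ by (4).

**(IV) Verification of (M2).** We compute the density of $(Z,\Lambda)$ with respect to $dz\,\mu(d\lambda)$. On $\mathcal X_\omega^\pm$ we have $g_*(X)=Z\pm\sigma_\omega\zeta e_1$. On these two sets, the term $(\nu-1)/2$ contributes
$$\tfrac12(G_\omega+F_\omega)(z+\sigma_\omega\zeta e_1,\lambda)+\tfrac12(G_\omega-F_\omega)(z-\sigma_\omega\zeta e_1,\lambda).$$
The contribution of $\mathcal X_0$ cancels the terms in $G_\omega$, whatever the signs $\sigma_\omega$. By (S5), what remains is $\zeta\sum_\omega\sigma_\omega DF_\omega=S_H-S_\ell$. Since $Z$ is uniform, the joint density is exactly
$$1+(S_H-S_\ell)+S_\ell=1+S_H(z,\lambda).$$

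A partial derivative of $DA_H$ of order $j\le s$ is an average of translates, by at most $\zeta$, of $\delta H^{-j}\varphi(\cdot/H)$. Here $\varphi$ is a fixed smooth, compactly supported product function. On each cube of side $H$, expand $\theta$ in Walsh functions. Its coefficients are at most $LN_H^{-1/2}$ in absolute value, so Lemma S1 and (S4) give
$$\sup_\lambda\|S_H(\cdot,\lambda)\|_{C^s}\lesssim L\sqrt{N_H}\,\delta H^{-s}\to0.$$
The response determines $U$, $\Lambda$ and the sign. Hence
$$f(z\mid Y)\propto\{1+S_H(z,\Lambda)\}\prod_i\big(\tfrac12+\tfrac18U_iz_i\big),$$
and (M2) holds for large $B$.

**(V) Verification of (M3).** Put
$$\nu_k(X)=\int\lambda_k\,\nu(\lambda\mid X)\,\mu(d\lambda),\qquad b(u,z)=\sum_k\theta_k\chi_k(u)\,DA_\ell(z-z_k).$$
By Lemma S3, (S7) and orthonormality, $E\{d^2(Y,y)\mid X\}$ equals $Q_1(y,Z)+Q_2(y,X)$ plus a term free of $y$, where
$$Q_1(y,z)=\|y-(z,0)\|^2+4c_0\delta\Psi(y)-2c_0\delta\,T(w/\delta)\,b(u,z),$$
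$$Q_2(y,X)=-c_0\delta\,T(w/\delta)\sum_k\chi_k(u)\,\nu_k(X).$$

Derivatives of $b$ of order $j$ are $O(\delta\ell^{-j})$. Since $\delta\le\ell$, the Hessian of $Q_1$ in $y$ is within $O(c_0)$ of twice the identity. Its gradient at $(z,0)$ is $O(c_0\delta)$. For small $c_0$, $Q_1(\cdot,z)$ therefore has a unique minimizer $v(z)$, with
$$\|v(z)-(z,0)\|\le\delta/2,\qquad Q_1(y,z)-Q_1\{v(z),z\}\ge\tfrac12\|y-v(z)\|^2. \tag{S8}$$

We next show that $Q_2$ does not move this minimizer. The functions $G_\omega$ are even in $\lambda$, so they do not contribute to $\nu_k$. Thus $Q_2=0$ unless $X\in\mathcal X_\omega^\pm$ for some $\omega=(t,i,I,W)$. In that case $|\nu_k(X)|\lesssim\Delta_t$ by (S6). By orthonormality, $\nu_k(X)=0$ unless $\|g_*(X)-z_k\|_\infty\ge3t/2$.

If $Q_2(y,X)\ne0$, then $u$ lies in such a cell $k$, so
$$\|u-Z\|_\infty\ge3t/2-\ell/2-\zeta\ge t.$$
By (S8), $\|y-v(Z)\|\ge t/2$. On the other hand, $|Q_2|\lesssim\delta\Delta_t=o(t^2)$ uniformly in $t$, by (S4). Hence, for all $y$,
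$$|Q_2(y,X)|\le\tfrac14\|y-v(Z)\|^2.$$
Together with (S8), this gives
$$e(y,X)\ge\tfrac14\|y-v(Z)\|^2\ge\tfrac1{16}d^2\{y,v(Z)\},$$
which is (M3).

The map $v$ is smooth by the implicit function theorem. Its first-order conditions are
$$w=(c_0b(u,z),0,\dots,0),\qquad u=z+c_0^2\,b(u,z)\nabla_ub(u,z). \tag{S9}$$
They show that $v(z)-(z,0)$ has Lipschitz constant $O(\delta/\ell)=o(1)$. So $v$ is an embedding.

**(VI) Separation and information.** If $\|z-z_k\|_\infty<\ell/4$, then $b(u,z)=\theta_k\delta$ for $u$ near $z$. By (S9) and uniqueness,
$$v(z)=(z,\,c_0\delta\theta_k,\,0).$$
Let $\mathcal C_k=\{\|g_*(X)-z_k\|_\infty\le\ell/8\}$. These sets are disjoint and have probability at least $(\ell/4)^r/2$, because $\pi_0\ge1/2$. Since $\zeta<\ell/8$, condition (ii) of Lemma S2 holds with $\rho=c_0\delta$.

Define $P_*$ by omitting $S_\ell$ from (S7) and using $g_*(X)$ in place of $Z$ in (S2) and (4). Given $X$, the label contributes at most $2\int S_\ell^2\,d\mu\lesssim\delta^2$ to $\mathrm{KL}(P_\theta,P_*)$, by the $\chi^2$ bound. The variables $U$ and $\tilde Z$ contribute $O(\zeta^2)$. Therefore
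$$n\,\mathrm{KL}(P_\theta,P_*)\lesssim n\delta^2\asymp M_nL^{-2C}=o(|\mathcal K|).$$
Lemma S2 proves the lower bound under (6). The additional restrictions in the theorem follow from Lemma S4 and part (V).

**(VII) The two classical terms.** Outside (6), $\rho_n$ is the larger of $n^{-s/(2s+r)}$ and $\kappa_n$. For both terms, take $X$ uniform and use only the neutral label. By Lemma S3, $d(Y,y)=\|Y-y\|$. So the Fréchet mean is the Euclidean mean, and (M3) holds. Let $\theta$ range over all sign vectors, let $P_*$ correspond to $\theta=0$, and let $c_2$ be a small constant.

For the link term, take $\ell\asymp n^{-1/(2s+r)}$ and $g_0=x'$. Give the sign in $Y$ the conditional mean $b_\theta(Z)=c_2\ell^s\sum_k\theta_k\chi_k(Z)$. Then (M2) holds and $v(z)=(z,0,b_\theta(z)\xi)$. Also $n\,\mathrm{KL}\lesssim nc_2^2\ell^{2s}\asymp c_2^2|\mathcal K|$. Lemma S2 applies with $\rho\asymp\ell^s$ and $\mathcal C_k=\{\|x'-z_k\|_\infty\le\ell/4\}$.

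For the index term, take $\ell^{-r}\asymp n^{1/(2a+1)}$, a fair sign, and
$$g_0=x''+c_2\ell^{ra}\chi_0(x_1'')\sum_k\theta_k\chi_k(x')\,e_1\in\mathcal G_a.$$
Given $x'$, this is a diffeomorphism of the cube that tends to the identity in $C^{s+1}$, uniformly in $x'$ and $\theta$. So the density of $Z$ tends to 1 in $C^s$, and (M2) holds. Here $v(z)=(z,0)$ and $n\,\mathrm{KL}\lesssim nc_2^2\ell^{2ra}\asymp c_2^2|\mathcal K|$. Lemma S2 applies with $\rho\asymp\ell^{ra}\asymp\kappa_n$ and
$$\mathcal C_k=\{\|x'-z_k\|_\infty\le\ell/4,\ 1/4\le x_1''\le1/2\}.$$
This completes the proof. ∎

## S.6 Relation to the Remaining Assumptions of IZM

The space in Theorem 2 is bi-Lipschitz equivalent to a Euclidean ball, so it satisfies their entropy condition (C5).

Each law in Section S.5 has finitely many response values. Its Fréchet function given $Z=z$ is a finite combination of the smooth functions $d_\alpha^2$, with quadratic growth about an interior minimizer. The localized criteria of IZM are combinations of the same functions. Under the bandwidth conditions of their Theorem 2 the coefficients converge, so these criteria converge in $C^2(\Omega)$. They therefore eventually have unique minimizers with quadratic growth, with probability tending to one for the empirical criteria. In this sense (C4) and (C6) hold, with all three exponents equal to 2.

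We do not claim that ISOMAP itself satisfies (C2) for these laws. Theorem 2 covers every estimator that uses the output of ISOMAP, and it also allows the ideal coordinates (4).
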